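# Sharp lower bound theory for $L_p$-norm regularization over doubly stochastic matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_p$-norm regularization ($0<p<1$) of Jiang, Liu and Wen turns a problem over permutation matrices into one over doubly stochastic matrices. We ask how small a nonzero entry of a KKT point of this model can be. The answer is governed by the minimal Riesz energy of $n+1$ points on an interval, and it changes form at $p=1/2$. For the unsmoothed regularizer alone, the smallest entry has order $n^{-2}$ if $p<1/2$, order $1/(n^2\log n)$ if $p=1/2$, and order $n^{-1/(1-p)}$ if $p>1/2$. We find the leading constant for $p\le1/2$, and the dependence on the objective and the support size for all $p$. The same scale decides how much smoothing is needed before some face loses its KKT point. The bounds extend to totally unimodular constraints, where they are exact for $p<1/2$ and large rank.

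## 1. Introduction

We study the regularized problem
$$
\min_{X\in\mathcal D_n}\ F(X):=f(X)+\sigma\sum_{i,j}(X_{ij}+\epsilon)^p, \tag{1.1}
$$
where $\mathcal D_n$ is the set of $n\times n$ doubly stochastic matrices, $f$ is differentiable, $\sigma>0$, $\epsilon\ge0$ and $0<p<1$. Jiang, Liu and Wen [9] proposed (1.1) for minimizing $f$ over the set $\Pi_n$ of permutation matrices. To support the rounding step of their algorithm, they bounded the nonzero entries of its KKT points from below. For $f=0$ and $\epsilon=0$, their Theorem 3.4 gives
$$
X_{ij}\ge\big(\|X\|_0^{1-p}n^p-n+1\big)^{-1/(1-p)}. \tag{1.2}
$$
Our aim is to find the true size of this gap at zero.

### 1.1. Related works

Chen, Xu and Ye [5] introduced lower bound theory for $L_p$-regularized least squares. Lu [13] extended it to smooth objectives, and Chen, Lu and Pong [4] treated a residual constraint. Liu, Ma, Dai and Zhang [12] obtained a bound for local minimizers over a polyhedron when the smooth term is concave. Their constant comes from a finiteness argument, and its dependence on the dimension is not estimated. For (1.1), we know of no improvement on [9] and no study of its sharpness.

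We use two ideas from the theory of flows. The first is the identification of the Hessenberg face of $\mathcal D_n$, known as the Chan–Robbins–Yuen polytope [3], with a flow polytope. Leake and Morales [11] use this identification to estimate a maximum entropy. The second is to charge each arc of an acyclic flow for its span in a topological order. This idea underlies the $O(n\sqrt v)$ bound on the number of arcs in an acyclic unit-capacity flow of value $v$ in a simple graph; see Galil and Yu [7] and Karger and Levine [10]. We also quote the asymptotics of Riesz energy [1, 14] and Seymour's decomposition theorem [16].

### 1.2. Our contribution

Let $m_n$ be the smallest nonzero entry among all KKT points of (1.1) with $f=0$ and $\epsilon=0$. Put $s=p/(1-p)$ and define the minimal Riesz energy
$$
E_n=\min_{0=t_0<t_1<\dots<t_n=1}\ \sum_{i<j}(t_j-t_i)^{-s}. \tag{1.3}
$$
We prove that
$$
E_n^{1-p}-3(n-1)\ \le\ m_n^{\,p-1}\ \le\ E_n^{1-p},
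$$
and that $m_n$ has the order of $1/E_n$ for every $p$. For the three exponents tested in [9], the comparison is as follows.

| $p$ | order of (1.2) for dense $X$ | $m_n$ |
|---|---|---|
| $1/4$ | $n^{-7/3}$ | $\sim 1.13\ldots\,n^{-2}$ |
| $1/2$ | $n^{-3}$ | $\sim 1/(n^2\log n)$ |
| $3/4$ | $n^{-5}$ | $\Theta(n^{-4})$ |

For general $f$, Theorems 3.2 and 4.3 give bounds on $X_{ij}^{p-1}$ that match up to an absolute constant, simultaneously in $n$, $p$, the average number of nonzeros per row and the size of the gradient. Theorem 5.1 shows that faces begin to lose their KKT points when $\epsilon$ has order $1/E_n$. Theorem 6.2 extends the bound to totally unimodular systems.

### 1.3. Notation

We write $q=1/(1-p)$, so that $s=q-1=pq$, and
$$H(d)=\sum_{k=1}^d k^{-s}.$$
Note that $H(K)\ge (K/d)H(d)$ for $K\le d$. The support of $X$ is $\Lambda(X)$, and its size is $\|X\|_0$. At a point $X$ we put
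$$
\ell_{ij}=(X_{ij}+\epsilon)^{p-1}\ \text{ on }\Lambda(X),\qquad w=\frac{\nabla f(X)}{\sigma p},\qquad \Omega=\max_{P,Q\in\Pi_n}\langle w,P-Q\rangle .
$$
A lower bound on an entry is thus an upper bound on $\ell_{ij}$.

### 1.4. Organization

Section 2 collects facts on flows and Riesz energy. Section 3 proves the lower bounds, and Section 4 shows that they are sharp. Section 5 treats smoothing, Section 6 treats totally unimodular constraints, and Section 7 states what remains open.

## 2. Preliminaries

Call $X\in\mathcal D_n$ *stationary* if there are $\lambda,\mu\in\mathbb R^n$ with
$$
\ell_{ij}+w_{ij}=\lambda_i+\mu_j,\qquad (i,j)\in\Lambda(X). \tag{2.1}
$$
For $\epsilon=0$, this is the KKT condition of [9] with rescaled multipliers. For $\epsilon>0$, a KKT point must also satisfy
$$
\lambda_i+\mu_j\le\epsilon^{p-1}+w_{ij},\qquad (i,j)\notin\Lambda(X). \tag{2.2}
$$

If $f$ is linear, then $F$ is strictly concave and has a unique maximizer on each face of $\mathcal D_n$. This maximizer is stationary, and no other point in the relative interior of that face is stationary. When $\epsilon=0$, the maximizer lies in the relative interior, because $x^p$ has infinite slope at $0$.

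**Matrices as flows.** Number the rows of $X$ by $0,\dots,n-1$ and the columns by $1,\dots,n$. The entries $X_{ab}$ with $a\ne b$ then form a flow of value one from node $0$ to node $n$, of which $1-X_{vv}$ passes through the inner node $v$.

A path $\gamma$ from $0$ to $n$, with set of inner nodes $\gamma^\circ$, defines a permutation matrix $P^\gamma$. Its ones are on the arcs of $\gamma$ and at the positions $(v,v)$ with $v\notin\gamma^\circ$. For any $\lambda$ and $\mu$,
$$
\lambda_0+\mu_n=\sum_{(a,b)\in\gamma}(\lambda_a+\mu_b)-\sum_{v\in\gamma^\circ}(\lambda_v+\mu_v). \tag{2.3}
$$
The *length* of a path in the support is $\ell(\gamma)=\sum_{(a,b)\in\gamma}\ell_{ab}$. Let $\mathcal F_n$ be the set of unit flows from $0$ to $n$ that use only arcs $(a,b)$ with $a<b$. Each such flow is a convex combination of paths.

**Riesz energy.** We have
$$
n^q\le E_n\le n^qH(n),\qquad \frac{E_n}{n(n+1)}\ \text{ is nondecreasing.} \tag{2.4}
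$$
The lower bound follows from convexity applied to consecutive gaps, and the upper bound from equally spaced points. Monotonicity follows by averaging over the deletion of one point. It is known [1, 14] that
$$
E_n\sim\begin{cases}\alpha_s n^2,&0<s<1,\\ n^2\log n,&s=1,\\ \zeta(s)\,n^{1+s},&s>1,\end{cases}
\qquad
\alpha_s=\frac{2^{s-1}\sqrt\pi\,\Gamma(1+s/2)}{\cos(\pi s/2)\,\Gamma((1+s)/2)}. \tag{2.5}
$$

**Lemma 2.1.** *Let $(t_i)$ attain the minimum in (1.3).*

*(i) If $Y=(Y_{ab})_{0\le a<b\le n}$ is nonnegative and $\sum_{a\le k<b}Y_{ab}\le1$ for every $k$, then $\sum Y_{ab}^p\le E_n^{1-p}$. Equality holds for $Y^*_{ab}=(t_b-t_a)^{-q}/E_n$, and $Y^*\in\mathcal F_n$.*

*(ii) If $Y\in\mathcal F_n$ and $\|Y\|_0\le dn$ for an integer $d$, then*
$$\sum(Y_{ab}^p-Y_{ab})\le3(1-p)\,nH(d)^{1-p}.$$

*Proof.* (i) Multiply the $k$th constraint by $t_{k+1}-t_k$ and sum. This gives $\sum Y_{ab}(t_b-t_a)\le1$. By Hölder's inequality,
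$$
\sum Y_{ab}^p\le\Big(\sum Y_{ab}(t_b-t_a)\Big)^p\Big(\sum(t_b-t_a)^{-s}\Big)^{1-p}\le E_n^{1-p}.
$$
The optimality condition for $t_v$ in (1.3) is flow conservation for $Y^*$ at $v$. The value of this flow is $\sum Y^*_{ab}(t_b-t_a)=1$. Since $pq=s$, we have $\sum(Y^*_{ab})^p=E_n^{1-p}$.

(ii) For $y\ge0$ and $u>0$, Young's inequality gives $y^p\le uy+(1-p)(p/u)^s$. Apply it on the support of $Y$ with $u=1+\theta(b-a)$, where $\theta>0$. We have $\sum(b-a)Y_{ab}=n$, and at most $n$ arcs have any given span $b-a$. Hence
$$
\sum(Y_{ab}^p-Y_{ab})\le n\Big[\theta+(1-p)p^s\sum_{k=1}^d(1+\theta k)^{-s}\Big].
$$
If $p\le2/3$, take $\theta=pH(d)^{1-p}$. The bracket is then at most $H(d)^{1-p}$, and $1\le3(1-p)$.

If $p>2/3$, take $\theta=1-p$. Then $p^s=(1+1/s)^{-s}\le1/2$. Comparison with an integral bounds the sum over $k$ by $1/(2p-1)<3$. The bracket is therefore at most $3(1-p)$. ∎

## 3. Lower bounds for the nonzero entries

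In this section we bound the multipliers by an acyclic flow contained in $X$. The argument in [9] sums over all of $X$. The improvement comes from discarding its cycles.

**Lemma 3.1.** *Let $X$ satisfy (2.1). Suppose that, after row $i$ and column $j$ are deleted, the support still contains a permutation. Then some $Y\in\mathcal F_n$ with $\|Y\|_0\le\|X\|_0$ satisfies*
$$
\lambda_i+\mu_j-w_{ij}\ \le\ \Omega+1+\sum(Y_{ab}^p-Y_{ab})\ \le\ \Omega+E_n^{1-p}. \tag{3.1}
$$

*Proof.* Number the rows and columns so that $(i,j)=(0,n)$ and $X_{vv}>0$ for $0<v<n$. Cancel directed cycles in the flow $(X_{ab})_{a\ne b}$ until none is left. This gives an acyclic unit flow $Y\le X$. After renumbering the inner nodes in topological order, $Y\in\mathcal F_n$.

Let $\gamma$ be a path in the support of $Y$, and let $\gamma_0$ be the single arc $(0,n)$. By (2.1) and (2.3),
$$
\lambda_0+\mu_n-w_{0n}=\ell(\gamma)-\sum_{v\in\gamma^\circ}\ell_{vv}+\langle w,P^\gamma-P^{\gamma_0}\rangle .
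$$
Put $c=(1+\epsilon)^{p-1}\le1$. Then $\ell_{vv}\ge c$. Since $x^{p-1}$ is decreasing and convex, each arc of $\gamma$ satisfies
$$
\ell_{ab}-c\le(Y_{ab}+\epsilon)^{p-1}-(1+\epsilon)^{p-1}\le Y_{ab}^{p-1}-1 .
$$
A path has one more arc than it has inner nodes, so
$$
\lambda_0+\mu_n-w_{0n}\le\Omega+1+\sum_{(a,b)\in\gamma}(Y_{ab}^{p-1}-1).
$$
Averaging over a path decomposition of $Y$ proves the first inequality. The second follows from $\sum Y_{ab}\ge1$ and Lemma 2.1(i). ∎

**Theorem 3.2.** *Let $X$ be a stationary point of (1.1), and let $d$ be an integer with $\|X\|_0\le dn$. Then every nonzero entry satisfies*
$$
(X_{ij}+\epsilon)^{p-1}\le\Omega+\min\Big\{E_n^{1-p},\ 1+3(1-p)\,nH(d)^{1-p}\Big\}. \tag{3.2}
$$
*In particular, if $f=0$, then $X_{ij}\ge1/E_n-\epsilon$.*

*Proof.* By the Birkhoff–von Neumann theorem, each nonzero entry lies on a permutation contained in $\Lambda(X)$. Thus Lemma 3.1 applies, and the left side of (3.1) equals $\ell_{ij}$. The second term of the minimum comes from Lemma 2.1(ii). ∎

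The number $\Omega$ can be computed from two linear assignment problems. It is at most $\sqrt{2n}\,\|\nabla f(X)\|_{\mathsf F}/(\sigma p)$, so it never exceeds the gradient term in [9, Theorem 3.4].

## 4. Sharpness of the lower bounds

We now construct KKT points with small entries. Both constructions use the inequality
$$
(z+\epsilon)^p-\epsilon^p\le(x+\epsilon)^{p-1}\big((1-p)x+pz\big),\qquad x>0,\ z\ge0. \tag{4.1}
$$
It follows from the tangent bound for $(z+\epsilon)^p$ at $x$, together with $\epsilon(x+\epsilon)^{p-1}\le\epsilon^p$.

### 4.1. The Hessenberg face

**Theorem 4.1.** *For all $n\ge1$ and $0<p<1$,*
$$E_n^{1-p}-3(n-1)\le m_n^{\,p-1}\le E_n^{1-p}.$$

*Proof.* Only the first inequality remains to be proved. Let $X$ maximize $\sum X_{ab}^p$ on the face defined by $X_{ab}=0$ for $a>b$. Then $X$ is a KKT point, and all entries with $a\le b$ are positive.

Fix an inner node $v$. The flow that bypasses $v$ is
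$$X_{vv}=\sum_{a<v<b}X_{ab}.$$
Also, (2.1) gives $\ell_{ab}=\ell_{av}+\ell_{vb}-\ell_{vv}$ for $a<v<b$.

Suppose that a shortest arc incident with $v$ is an incoming arc $(a,v)$. Then $\ell_{ab}\le2\ell_{vb}$, and hence $X_{ab}\ge2^{-q}X_{vb}$, for all $b>v$. Summing over $b$ gives
$$X_{vv}\ge2^{-q}(1-X_{vv}).$$
If the shortest arc is outgoing, we reach the same inequality by summing over $a$. In both cases $\ell_{vv}\le(1+2^q)^{1/q}\le3$.

By (2.3), every path now has length at most $\ell_{0n}+3(n-1)$. The flow $(1-p)X+pY^*$ is a convex combination of paths, so (4.1) yields
$$
E_n^{1-p}=\sum_{a<b}(Y^*_{ab})^p\le\sum_{a<b}\ell_{ab}\big((1-p)X_{ab}+pY^*_{ab}\big)\le X_{0n}^{p-1}+3(n-1).\qquad∎
$$

### 4.2. Sparse faces and general parameters

For $p>1/2$, the error term in Theorem 4.1 has the same order as the main term. We therefore use a second family of faces, on which symmetry controls the entries $X_{vv}$.

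Let $n\ge3$, $L=\lfloor(n-1)/2\rfloor$ and $1\le K\le L$. Node $0$ forms layer $0$, nodes $2k-1$ and $2k$ form layer $k$ for $1\le k\le L$, and node $n$ forms layer $L+1$. If $n$ is even, node $n-1$ has no arcs.

Let $\mathcal G_K$ be the face whose allowed positions are $(0,n)$, all $(v,v)$, and all arcs that advance by between $1$ and $K$ layers. Each allowed position is used by some $P^\gamma\in\mathcal G_K$, and each row has at most $2K+1$ of them.

**Lemma 4.2.** *Let $f(X)=-\sigma p\,\omega X_{0n}$ with $\omega\ge0$, and let $X$ be a stationary point in the relative interior of $\mathcal G_K$.*

*(i) If $\epsilon=0$, then $\ell_{0n}\ge1+\omega+\frac{1-p}{16}\,nH(K)^{1-p}$.*

*(ii) If $0<\epsilon\le K^{-q}/H(K)$, then $\ell_{0n}\ge c_p\,nH(K)^{1-p}$, where $c_p=(1-p)(2^p-1)/48$.*

*Proof.* The point $X$ is the unique maximizer of $F$ on $\mathcal G_K$. It is therefore invariant under exchanging the two nodes of any one layer. A path meets each layer at most once, so $X_{vv}\ge1/2$. For the same reason, arcs between inner nodes carry at most $1/4$, and all other arcs except $(0,n)$ carry at most $1/2$. Put
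$$
u=\Big(\frac12+\epsilon\Big)^{p-1},\qquad \kappa=\Big(\frac{1+4\epsilon}{2+4\epsilon}\Big)^{1-p}\le1-\frac{1-p}{2+4\epsilon}.
$$
Then $\ell_{vv}\le u$, and every arc between inner nodes satisfies $\kappa\ell_{ab}\ge u$.

Take a longest path other than the arc $(0,n)$, and let $T$ be its length. Its first and last arcs have total length $S\ge2u$. Pair each inner node except the first with the arc that enters it. By (2.3),
$$
\ell_{0n}-\omega\ge S-u+(1-\kappa)(T-S)\ge\kappa u+\frac{1-\kappa}{2}\,T. \tag{4.2}
$$

To bound $T$, we build a test flow $Z$ on one node from each layer. For $1\le a\le k\le K$, take the path through layers $0,a,a+k,a+2k,\dots$, continued while the layer is at most $L$ and then ended at layer $L+1$. Give it weight $z_k=k^{-q}/H(K)$. These weights sum to one. Each of the $L+2-k$ arcs between chosen nodes that advance by $k$ layers carries at least $z_k$.

Put $\beta=1$ in case (i) and $\beta=2^p-1$ in case (ii). In both cases $(z_k+\epsilon)^p-\epsilon^p\ge\beta z_k^p$. Off the arc $(0,n)$, the flow $(1-p)X+pZ$ is a combination of paths of length at most $T$, with total weight at most one. Summing (4.1) over these arcs gives
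$$
T\ge\beta H(K)^{-p}\sum_{k=1}^K(L+2-k)k^{-s}\ge\beta\,\frac{L+3}{2}\,H(K)^{1-p}\ge\frac{\beta n}{4}H(K)^{1-p}.
$$
The middle step is Chebyshev's sum inequality.

Insert this bound in (4.2). In case (i), $\kappa u=1$ and $1-\kappa\ge(1-p)/2$. In case (ii), $\epsilon\le1$ and so $1-\kappa\ge(1-p)/6$. ∎

**Theorem 4.3.** *Let $\epsilon=0$, $3\le d\le n$ and $\omega\ge0$. There are a linear $f$ and a KKT point $X$ with $\|X\|_0\le dn$ and $\Omega=\omega$ such that some nonzero entry satisfies*
$$
X_{ij}^{p-1}\ge\Omega+1+\frac1{64}(1-p)\,nH(d)^{1-p}.
$$

*Proof.* Take $f$ as in Lemma 4.2 and $K=\lfloor(d-1)/2\rfloor\ge d/4$. Apply part (i) to the maximizer of $F$ on $\mathcal G_K$, and use $H(K)\ge H(d)/4$. ∎

This is the second bound in (3.2), with $1/64$ in place of $3$.

**Corollary 4.4.** *For fixed $p$ and $n\to\infty$,*
$$
m_n\sim\frac1{\alpha_sn^2}\quad(p<\tfrac12),\qquad m_n\sim\frac1{n^2\log n}\quad(p=\tfrac12),\qquad m_n=\Theta\big(n^{-1/(1-p)}\big)\quad(p>\tfrac12).
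$$

*Proof.* If $p\le1/2$, then $E_n^{1-p}/n\to\infty$ by (2.5), so Theorem 4.1 gives $m_nE_n\to1$. If $p>1/2$, then $1\le H(n)\le\zeta(s)$. Apply Theorems 3.2 and 4.3 with $d=n$ and $f=0$. ∎

The same examples apply to global minimizers. Adding $M\|\cdot-X\|_{\mathsf F}^2$ to $f$ does not change $\nabla f(X)$. For large $M$, each entry of $X$ minimizes its own term of the separable Lagrangian on $[0,1]$, so $X$ becomes a global minimizer. A better bound for minimizers must therefore use more information than $\Omega$.

## 5. The smoothing parameter

For $f=0$ and $\epsilon=0$, every face of $\mathcal D_n$ has a KKT point in its relative interior. In this section we determine how much smoothing is needed to change this.

**Theorem 5.1.** *Let $f=0$.*

*(i) If $0\le\epsilon<1/E_n$, then the relative interior of every nonempty face contains exactly one KKT point.*

*(ii) If $n\ge3$ and $4c_p^{-q-1}/E_n\le\epsilon\le1$, then the relative interior of some nonempty face contains none.*

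*Proof.* (i) We may assume $\epsilon>0$. Fix a face, and for $0\le\tau\le\epsilon$ let $X(\tau)$ maximize $\sum(X_{ij}+\tau)^p$ on it. By uniqueness, $X(\tau)$ is continuous in $\tau$. By Theorem 3.2, each of its entries is either zero or at least $1/E_n-\epsilon>0$. Its support is therefore constant, and $X(\epsilon)$ is the unique stationary point in the relative interior.

It remains to check (2.2). View the support as a bipartite graph. In each connected component, shift $\lambda$ and $\mu$ in opposite directions so that $\max_i\lambda_i=0$. Given a column $j$, choose a row $i$ of its component with $\lambda_i=0$.

A doubly stochastic block with connected support is fully indecomposable. Hence deleting any row and any column of it leaves a permutation in the support [2, §4.2]. Lemma 3.1 now gives $\mu_j\le E_n^{1-p}<\epsilon^{p-1}$. Since $\lambda\le0$, condition (2.2) follows.

(ii) Let $K\le L$ be the largest integer with $K^qH(K)\le1/\epsilon$. Suppose that the relative interior of $\mathcal G_K$ contains a KKT point. Since $\ell_{0n}<\epsilon^{p-1}$, Lemma 4.2(ii) gives
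$$1/\epsilon>(c_pn)^qH(K).$$
If $K<L$, then also $1/\epsilon<(K+1)^qH(K+1)\le(4K)^qH(K)$, so $K\ge c_pn/4$. This bound holds for $K=L$ as well, because $L\ge n/4$. Thus $H(K)\ge c_pH(n)/4$, and (2.4) yields $1/\epsilon>c_p^{q+1}E_n/4$. This contradicts the hypothesis. ∎

The proof of [9, Theorem 4.2] treats every KKT point of the strongly concave model as either a permutation matrix or the global maximizer. By part (i), that step fails in general for $n\ge3$ and small $\epsilon$.

## 6. Extension to totally unimodular constraints

In this section we replace $\mathcal D_n$ by $\{x\ge0:Ax=b\}$. Here $b$ is integral, and $A$ is totally unimodular of rank $r$ with nonzero, pairwise nonparallel columns $a_k$. A point $x$ is stationary if there is a vector $y$ such that $\ell_k+w_k=y^{\mathsf T}a_k$ whenever $x_k>0$.

A *unimodular system* is a set $\Sigma$ linearly isomorphic to $\{\pm a_k\}$ for such a matrix. Write $\mathcal A_r=\{e_j-e_i:0\le i\ne j\le r\}$. We use Seymour's theorem [16] in its vector form; see [6] and [15, §19.4]. It implies that a unimodular system of rank $r$ satisfies one of the following.

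- **(a)** It is isomorphic to a subset of $\mathcal A_r$. This is the graphic case.
- **(b)** It has at most $3r$ pairs $\pm a_k$. This covers the cographic case and $R_{10}$.
- **(c)** It is contained in $\Sigma_1\cup\Sigma_2$, where the $\Sigma_i$ are unimodular systems of ranks $r_i>h$ and $h=r_1+r_2-r\in\{0,1,2\}$. The intersection of their spans is spanned by a copy of $\mathcal A_h$ contained in $\Sigma_1\cap\Sigma_2$.

Choose a linear functional $\phi$ that vanishes nowhere on $\Sigma$, and let $\Sigma^+=\{g\in\Sigma:\phi(g)>0\}$. A *cut* is a linear functional $v$ with $v(\Sigma^+)\subseteq\{0,1\}$. Weights $Y_g\ge0$ on $\Sigma^+$ are *admissible* if $\sum_gY_gv(g)\le1$ for every cut $v$.

Put $\rho(1)=1/4$, $\rho(2)=1/2$, and $\rho(k)=k-2$ for $k\ge3$. Define
$$
\Psi_r=\rho(r)\max_{1\le k\le r}\frac{\max\{E_k^{1-p},\,3k\}}{\rho(k)}.
$$

**Lemma 6.1.** *Admissible weights on a unimodular system of rank $r$ satisfy $\sum Y_g^p\le\Psi_r$.*

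*Proof.* We first show that every $g\in\Sigma^+$ has a cut with $v(g)=1$. On the span of $\Sigma$, the cone of functionals that are nonnegative on $\Sigma^+$ is pointed and contains $\phi$. Hence one of its extreme rays is positive at $g$. This ray vanishes on $r-1$ independent elements. By unimodularity, its nonzero values on $\Sigma$ all have the same modulus, and rescaling gives the cut. In particular, $Y_g\le1$.

We now use induction on $r$. Case (b) is immediate from $Y_g\le1$. In case (a), order the nodes $0,\dots,r$ according to $\phi$. The functionals that separate an initial segment from the remaining nodes are cuts, so Lemma 2.1(i) applies.

In case (c), perturb $\phi$ so that it vanishes nowhere on $\Sigma_1\cup\Sigma_2$, keeping $\Sigma^+$ unchanged. Give the new elements weight zero. The positive part of the common $\mathcal A_h$ is $\emptyset$, $\{g\}$ or $\{g,g',g+g'\}$.

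Let $v_1$ be a cut of $\Sigma_1$. If it vanishes on the common part, set $v_2=0$. Otherwise we may assume $v_1(g)=1$, and we choose a cut $v_2$ of $\Sigma_2$ with $v_2(g)=1$. When $h=2$, both vanish at $g'$, because their values at $g+g'$ are at most one. Thus $v_1$ and $v_2$ agree on the intersection of the spans and together define a cut of $\Sigma$.

It follows that the weights are admissible on $\Sigma_1$, and likewise on $\Sigma_2$. By induction,
$$
\sum Y_g^p\le\Psi_{r_1}+\Psi_{r_2}\le\frac{\rho(r_1)+\rho(r_2)}{\rho(r)}\,\Psi_r .
$$
Finally, $\rho(r_1)+\rho(r_2)\le\rho(r_1+r_2-h)$. Indeed, equality holds at $r_1=r_2=h+1$, and the increments of $\rho$ are nondecreasing. ∎

**Theorem 6.2.** *Every nonzero coordinate of a stationary point satisfies*
$$
(x_k+\epsilon)^{p-1}\le\Psi_r+(r+1)\|w\|_\infty .
$$
*For $f=0$ and $\epsilon=0$, let $u_r$ be the smallest nonzero coordinate over all stationary points of all such systems of rank $r$, taken as an infimum. Then:*

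- *$u_r=1/E_r$ if $p<1/2$ and $r$ is sufficiently large in terms of $p$;*
- *$u_r\sim1/E_r$ if $p=1/2$;*
- *$u_r=\Theta(1/E_r)$ if $p>1/2$.*

*Proof.* Since $\Psi_r$ is nondecreasing, we may delete the columns outside the support of $x$. Take $k=1$ and assume $x_1<1$, as otherwise $\ell_1\le1$.

The feasible polyhedron is the convex hull of its integer points [15, §19.1], so it contains a point $z$ with $z_1\ge1$. Consider the set
$$\{\eta:A\eta=0,\ \eta_1=x_1-1,\ \eta\le x\}.$$
It contains $\frac{1-x_1}{z_1-x_1}(x-z)$. Choose $\eta$ in this set with the least $\|\eta\|_1$.

No nonzero kernel vector with first coordinate zero can conform to the signs of $\eta$, since subtracting a small multiple would reduce the norm. This has two consequences. First, every circuit in a sign-conformal decomposition of $\eta$ contains the index $1$. Circuits are $\{0,\pm1\}$-vectors with at most $r+1$ nonzeros, so $\|\eta\|_1\le r+1$. Second, by Gordan's theorem, some functional $\phi$ is positive on all the vectors
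$$g_k=\operatorname{sign}(\eta_k)a_k,\qquad k\ne1,\ \eta_k\ne0.$$
We may take $\phi$ to be nonzero on every column. Since $\sum_{k\ne1}|\eta_k|g_k=(1-x_1)a_1$, it is also positive on $a_1$.

Give $g_k$ the weight $|\eta_k|$ and $a_1$ the weight $x_1$. These vectors are distinct and their weighted sum is $a_1$, so the weights are admissible. Stationarity gives $\langle\ell+w,\eta\rangle=0$, and $\eta_k\le x_k$ gives $\eta_k\ell_k\le|\eta_k|^p$. Hence
$$
\ell_1=x_1\ell_1+\sum_{k\ne1}\eta_k\ell_k+\langle w,\eta\rangle\le x_1^p+\sum_{k\ne1}|\eta_k|^p+(r+1)\|w\|_\infty .
$$
Lemma 6.1 proves the first assertion, and so $u_r\ge\Psi_r^{-q}$.

Conversely, $\mathcal F_r$ is defined by a system of the required kind with rank $r$. The flow $Y^*$ is stationary, because $(Y^*_{ab})^{p-1}=E_r^{1-p}(t_b-t_a)$. Thus $u_r\le Y^*_{0r}=1/E_r$.

It remains to compare $\Psi_r$ with $E_r^{1-p}$. Note that $3k/\rho(k)\le12$. If $p<1/2$, then (2.4) shows that
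$$
\frac{E_k^{1-p}}{k-2}=\Big(\frac{E_k}{k(k+1)}\Big)^{1-p}\frac{(k(k+1))^{1-p}}{k-2}
$$
is eventually increasing and unbounded. Hence $\Psi_r=E_r^{1-p}$ for large $r$. If $p=1/2$, this ratio is asymptotic to $\sqrt{\log k}$, so $\Psi_r\sim E_r^{1-p}$. If $p>1/2$, the ratio is bounded, so $\Psi_r=O(r)=O(E_r^{1-p})$. ∎

As $p\to0$ with $r$ fixed, $E_r$ tends to $r(r+1)/2$, which is Heller's bound [8] on the number of columns of $A$. Lemma 6.1 can be read as a weighted analogue of that bound.

## 7. Concluding remarks

The gap at zero for KKT points of the $L_p$ regularizer has the order of the reciprocal of a minimal Riesz energy. It changes form at $p=1/2$ because the kernel $|t|^{-p/(1-p)}$ ceases to be locally integrable there. For $p=3/4$, the exponent recommended in [9], nonzero entries of order $n^{-4}$ occur at every value of $\sigma$, even when $f=0$.

Two constants remain undetermined. For $p>1/2$ we have found the order of $m_n$, but have not shown that $n^{1/(1-p)}m_n$ converges. Theorem 5.1 locates the critical smoothing parameter only up to a factor depending on $p$.
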